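# Optimal Symbolic Bounds with Absolute Values for Non-Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

A symbolic bound on a term is most useful when it is as simple as the assumptions allow. Cyphert, Feldman, Kincaid and Reps compute a bound whose leading monomial is least among those certified by a given *cone of polynomials*. Such a cone holds only some of the consequences of the assumptions. We remove this restriction. The input is a quantifier-free formula of real arithmetic and a polynomial objective, both with rational coefficients, together with any computable monomial order. We compute a polynomial in the absolute values of the variables whose leading monomial is least among *all* valid bounds built from sums, products, absolute values, minima, maxima and floors.

For orders given by integer matrices, the algorithm takes singly exponential time and the optimal leading monomial is computable in polynomial space. The cone-relative problem, by contrast, is EXPSPACE-hard. If the assumptions bound each variable on at least one side, the output can be an ordinary polynomial. This hypothesis cannot be dropped: with one variable unbounded on both sides, optimal ordinary polynomial bounds are uncomputable for the lexicographic order.

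## 1 Introduction

The subject of this paper is the *optimal symbolic-bound synthesis* (OSB) problem, posed by Cyphert, Feldman, Kincaid and Reps [8]:

> **Given** assumptions $\phi$ and an objective $t$, **find** a term $t^*$ such that
> 1. (Bound) $\phi\models t\le t^*$, and
> 2. (Optimality) no term $s$ with $\phi\models t\le s$ is more desirable than $t^*$.

In program analysis, $\phi$ summarizes a program and $t$ is a quantity such as a cost or a rounding error. Terms are compared by their leading monomials in a monomial order. A suitable order expresses preferences such as "mention only the inputs, and then keep the degree low."

The main theorem of [8] solves a relative version of the problem. It takes a cone $C$, the sum of a polynomial ideal and a polyhedral cone, and finds the best $t^*$ with $t^*-t\in C$. The cone is extracted from $\phi$ by a heuristic called saturation. The result need not be optimal for $\phi$, however far saturation is carried (§2).

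Over the reals, the validity of a candidate bound is decidable. If the order compares total degree first, one can therefore search through finitely many templates with unknown coefficients. However, in lexicographic orders, in elimination orders, and in the effective-degree order of [8], a monomial can have infinitely many predecessors. Proving optimality then means excluding competitors of every degree. We show that no algorithm can do this for ordinary polynomials in general, and that the problem becomes solvable once bounds may mention $|x_1|,\dots,|x_n|$.

In §4 we show that finitely many polyhedra in the space of *exponents* determine which sets of monomials can support a bound. From this description we derive a limit on the exponents that an optimal bound needs. In §5 we turn that limit into an algorithm. In §6 we study when the absolute values can be removed.

**Contributions.** For quantifier-free assumptions and polynomial objectives with rational coefficients, interpreted over the reals, we give:

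1. An algorithm that solves OSB for every computable monomial order, with absolute values allowed in the bound. Its leading monomial is at most the one obtained from any cone implied by $\phi$, and can be strictly smaller (Theorem 5.1).
2. For matrix orders, a singly exponential running time, and a polynomial-space computation of the optimal leading monomial (Theorem 5.2).
3. A computable finite list of bounds that contains an optimal one for every monomial order (Theorem 5.3).
4. A procedure that also optimizes the coefficients, among polynomials in the $|x_i|$ with non-negative coefficients (Theorem 5.4).
5. Optimal ordinary polynomial bounds when every variable is bounded on at least one side (Corollary 6.1), and a proof that one exceptional variable makes them uncomputable (Theorem 6.2).

The results are theoretical, and we report no implementation. Earlier work is reviewed in §7. The appendices contain the proofs.

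## 2 Overview

Consider the objective $t=r$ under the assumptions
$$\phi\;\triangleq\; r\ge0\;\wedge\; x\ge0\;\wedge\; y\ge0\;\wedge\; r^2\le xy^3 .$$
We regard $r$ as a temporary variable and want a bound in $x$ and $y$.

No non-trivial equation holds on the models of $\phi$, so saturation builds its cone from products of the four inequalities. Even with products of every depth, a bound $b(x,y)$ would require an identity
$$b(x,y)-r=\sum c_{ijkl}\,r^ix^jy^k(xy^3-r^2)^l,\qquad c_{ijkl}\ge0 .$$
Substitute $y=1$ and $x=r^2$. The coefficient of $r$ is then $-1$ on the left and non-negative on the right. Hence reduction by this cone never eliminates $r$.

Our method looks at growth instead. Along $x=\lambda^{w_1}$, $y=\lambda^{w_2}$, with $w\ge0$ and $\lambda\to\infty$, the objective can be as large as $\lambda^{(w_1+3w_2)/2}$. For each $w$, some monomial of the bound must grow at least this fast. By the minimax theorem, the convex hull of the bound's exponent vectors must then meet
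$$P=\{p\in\mathbb R^2 : p_1\ge\tfrac12,\ p_2\ge\tfrac32\}.$$

The best way to meet $P$ depends on the order.

* In the lexicographic order with $r\gg x\gg y$, it is the segment from $(1,0)$ to $(0,3)$. This gives $r\le\frac12(x+y^3)$, with leading monomial $x$.
* If we eliminate $r$, then compare degrees, and break ties by $x\gg y$, it is the segment from $(1,1)$ to $(0,2)$. This gives $r\le\frac12(xy+y^2)$.

The first answer shows the difficulty. Both the objective and the optimal leading monomial are linear, yet the bound needs a lower-order term of degree three. Our main task is to limit the degrees of such terms in advance. After that, a template with a single unknown coefficient suffices.

## 3 Background

Throughout, $\phi$ is a Boolean combination of polynomial equations and inequalities in $x=(x_1,\dots,x_n)$. The integer $d\ge2$ bounds the degrees in $\phi$ and $t$, and $L$ is the bit length of the input. Inputs have rational coefficients unless we say otherwise.

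We write $\models$ for entailment over $\mathbb R$. Every ordered field embeds in a real closed field, so for quantifier-free polynomial formulas this agrees with the ordered-field entailment used in [8].

### 3.1 Terms and Monomial Orders

We identify the monomial $x^\alpha$ with $\alpha\in\mathbb N^n$. A *monomial order* $\ll$ is a total order on $\mathbb N^n$ that is compatible with addition and has least element $0$. We read $\ll$ as non-strict. It is a well-order, and $\alpha\le\beta$ coordinatewise implies $\alpha\ll\beta$. The order is *computable* if comparisons are decidable.

A *matrix order* is given by a non-singular matrix $M\in\{0,\dots,W\}^{n\times n}$. It compares $M\alpha$ with $M\beta$ lexicographically. The lexicographic, degree-lexicographic and degree-reverse-lexicographic orders have this form, as do their block combinations. So does the effective-degree order, if its ties are broken by a matrix order.

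A *term* is built from real constants and variables using $+$, $\cdot$, $\min$, $\max$, $|\cdot|$ and $\lfloor\cdot\rfloor$. Its *support* is defined recursively:

* A constant has support $\{0\}$, and $x_i$ has support $\{e_i\}$.
* Sums, minima and maxima take the union of the supports.
* Products take the Minkowski sum of the supports.
* Absolute value and floor leave the support unchanged.

The *leading monomial* $\mathrm{LM}(s)$ is the greatest element of the support of $s$. For an expanded polynomial this is the usual notion, with $0$ treated like any other constant. A *bound* is a term $s$ with $\phi\models t\le s$.

Put $\hat x_i=1+|x_i|$ and $\hat x^\alpha=\prod_i\hat x_i^{\alpha_i}$. For finite $A\subseteq\mathbb N^n$, put
$$T_A=\sum_{\alpha\in A}\hat x^\alpha .$$
This is a polynomial in the $|x_i|$ with non-negative integer coefficients. Each of its monomials divides a member of $A$, and $\mathrm{LM}(T_A)=\max A$ if $A\neq\emptyset$.

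### 3.2 Cones of Polynomials

A *cone of polynomials* has the form $C=\langle p_1,\dots,p_k\rangle+[q_1,\dots,q_r,1]$. The first summand is an ideal, and the second consists of the non-negative linear combinations of the listed polynomials. The cone is *implied* by $\phi$ if $\phi\models f\ge0$ for all $f\in C$. The result we improve is the following.

**Theorem 3.1** (Cyphert et al. [8, §4.3]). *Given $t$, a cone $C$ and a monomial order, one can compute a polynomial $\mathbf{cred}_C(t)$ whose leading monomial is least among the polynomials $b$ with $b-t\in C$, and which is itself such a polynomial.*

### 3.3 Real Arithmetic

We use three standard facts.

**Fact 3.2** (Quantifier elimination [4, Theorem 14.16]). *A formula with one block of $k$ quantified variables, and real polynomials of degree at most $d\ge 2$, is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(k)}$. The implied constant is absolute. The elimination is effective for real algebraic coefficients. For a rational formula of length $\ell$ with $h$ polynomials and one free variable, it takes time $(hd)^{O(k)}\ell^{O(1)}$.*

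**Fact 3.3** (from the parallel algorithm of [18, Theorem 1.1]). *Sentences with quadratic integer polynomials and a fixed number of quantifier blocks are decidable in polynomial space.*

**Fact 3.4** (Choice and growth [10, Chapter 6], [4, §3.3]). *A semialgebraic family of non-empty sets has a semialgebraic choice function. A positive semialgebraic function on $[1,\infty)$ is asymptotic to $c\lambda^q$ as $\lambda\to\infty$, for some $c>0$ and $q\in\mathbb Q$.*

When applying these facts, we represent $|x_i|$ by a new variable $y_i$ with $y_i\ge0$ and $y_i^2=x_i^2$.

## 4 Sufficient Sets

This section describes the sets of monomials from which a bound can be built. Here $\phi$ and $t$ may have arbitrary real coefficients, and $t$ may be a polynomial in the $x_i$ and the $|x_i|$.

**Definition 4.1.** A non-empty finite set $A\subseteq\mathbb N^n$ is *sufficient* if $\phi\models t\le K\,T_A$ for some $K>0$.

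Finite supersets of sufficient sets are sufficient. The next lemma shows that bounds of the form $K\,T_A$ are as good as arbitrary ones.

**Lemma 4.2.** *The support of every bound is sufficient.*

### 4.1 Polyhedra of Exponents

An *upper polyhedron of height $H$* is a set
$$P_G=\{p\in\mathbb R^n_{\ge0} : w\cdot p\ge\tau\text{ for all }(w,\tau)\in G\},\qquad G\subseteq\{0,\dots,H\}^{n+1}.$$
It is closed under increasing any coordinate.

**Theorem 4.3.** *There is an integer $H=d^{O(n^2)}$, computable from $n$ and $d$, with the following property. For all $\phi$ and $t$ there is a finite family $\mathcal P$ of upper polyhedra of height $H$ such that a non-empty finite set $A$ is sufficient if and only if $\mathrm{conv}(A)$ meets every $P\in\mathcal P$.*

The family $\mathcal P$ is used only in the analysis. Our algorithm does not construct it.

### 4.2 Truncation

A *witness* for $P$ is a list of at most $n+1$ points of $\mathbb N^n$ that has a convex combination in $P$ with all weights positive. By Carathéodory's theorem, $\mathrm{conv}(A)$ meets $P$ exactly when $A$ contains a witness for $P$. The *entries* of a witness are the coordinates of its members.

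A witness may give a tiny weight to a very distant point. The next lemma lets us bring such points closer. Let
$$\psi(R)=\big((2n+1)R\big)^{2n+1}.$$

**Lemma 4.4.** *Let $P$ be an upper polyhedron of height $H$, and let $R\ge H$ be an integer. In a witness for $P$, replace every entry greater than $R$ by $\psi(R)$. The result is a witness for $P$.*

Let $U$ be the result of applying $\psi$ to $H$ a total of $n(n+1)+1$ times, so that $U=d^{2^{O(n^3)}}$. Write $\min(\alpha,U)$ for $\alpha$ with each coordinate capped at $U$.

**Theorem 4.5.** *If $A$ is sufficient, then so is $\{\min(\alpha,U):\alpha\in A\}$.*

This theorem involves no monomial order, and its doubly exponential cap is unavoidable.

**Example 4.6.** Let $n\ge2$, $\phi=\mathit{true}$ and $t=x_1\cdots x_n$. Let $a_1,\dots,a_{n-1}$ be the Sylvester numbers $2,3,7,43,\dots$, and let $a_n$ be their product. Then $\sum_i1/a_i=1$ and $a_n\ge2^{2^{n-2}}$. By the weighted AM–GM inequality, $\sum_i|x_i|^{a_i}$ is a bound.

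Its support stops being sufficient if $a_n$ is lowered. Take $x_i=\lambda^{1/a_i}$ for $i<n$ and $x_n=\lambda^{1/(a_n-1)}$. The remaining monomials are $O(\lambda)$, while $t$ grows faster than $\lambda$.

### 4.3 Matrix Orders

When only the leading monomial matters, we may trade some exponents against others. For a matrix order this removes one exponential. Let
$$E=\psi\big((nW)^nH\big)=(dW)^{O(n^3)}.$$

**Theorem 4.7.** *Let $\ll$ be a matrix order with entries at most $W$. For every sufficient set $A$ there is a sufficient set $A'\subseteq\{0,\dots,E\}^n$ with $\max A'\ll\max A$.*

Neither $U$ nor $E$ depends on the number of atoms of $\phi$ or on any coefficient of $\phi$ or $t$.

## 5 Reduction

We first give the algorithm (§5.1) and its cost (§5.2). We then treat all orders at once (§5.3) and optimize coefficients (§5.4).

### 5.1 Reduction by a Formula

> **Algorithm 1.** *Input:* $\phi$, $t$, and a computable monomial order $\ll$.
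>
> Let $N=E$ if $\ll$ is given as a matrix order, and $N=U$ otherwise. For each $m\in\{0,\dots,N\}^n$, in increasing order:
> 1. Let $A_m=\{\alpha\in\{0,\dots,N\}^n:\alpha\ll m\}$.
> 2. Eliminate the quantifiers from $\forall x.\,(\phi\Rightarrow t\le K\,T_{A_m})$.
> 3. If some positive integer $K$ satisfies the result, return $K\,T_{A_m}$.

**Theorem 5.1** (Main theorem). *Let $\phi$ be a quantifier-free formula of real arithmetic and $t$ a polynomial, both with rational coefficients. Let $\ll$ be a computable monomial order. Algorithm 1 returns a polynomial $t^*$ in $|x_1|,\dots,|x_n|$, with non-negative integer coefficients, such that:*

1. *$\phi\models t\le t^*$;*
2. *$\mathrm{LM}(t^*)\ll\mathrm{LM}(s)$ for every term $s$ with $\phi\models t\le s$.*

*In particular, $\mathrm{LM}(t^*)\ll\mathrm{LM}(\mathbf{cred}_C(t))$ for every cone $C$ implied by $\phi$.*

The example of §2 shows that the last inequality can be strict at every saturation depth. The validity of $t^*$ is established by quantifier elimination, and $t^*-t$ need not lie in $C$.

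**Function symbols in the assumptions.** In [8], floors and reciprocals are replaced by fresh variables constrained by finitely many polynomial axioms. Theorem 5.1 applies to the resulting formula and is optimal with respect to all of its real consequences.

It is not optimal with respect to the exact meaning of floor in $\phi$, and no algorithm is. For an integer polynomial $Q$, assume $y\ge0$ and $x_i=\lfloor x_i\rfloor$ for all $i$. Then $y(1-2Q(x)^2)$ has a constant bound exactly when $Q$ has no integer root, which is undecidable [14].

### 5.2 Complexity

**Theorem 5.2.** *For a matrix order with entries at most $W$, Algorithm 1 runs in time $L^{O(n)}(dW)^{O(n^4)}$. Moreover, $\mathrm{LM}(t^*)$ can be computed in space polynomial in $L$.*

The time is thus singly exponential in $L$. For fixed $n$ and a fixed matrix order, it is polynomial in $L$ and $d$. Exponential time is needed in general just to print the coefficients in binary. Under the assumptions $x_n=2$ and $x_i=x_{i+1}^2$ for $i<n$, an optimal bound on $x_1$ is a constant of size at least $2^{2^{n-1}}$.

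The problem solved by Theorem 3.1 is harder, although its guarantee is weaker. Given $f,p_1,\dots,p_k\in\mathbb Q[x]$, take a new variable $y$ and the cone $C=\langle p_1,\dots,p_k\rangle+[1]$ in $\mathbb Q[x,y]$. Comparing coefficients of $y$ shows that $\mathbf{cred}_C(yf)$ is constant exactly when $f\in\langle p_1,\dots,p_k\rangle$. Ideal membership is EXPSPACE-hard [15]. So, for cones given by arbitrary generators, the cone-optimal leading monomial cannot be computed in polynomial space.

### 5.3 All Orders at Once

The next result plays the role for bounds that a universal Gröbner basis plays for ideals.

**Theorem 5.3.** *From $\phi$ and $t$ one can compute a finite set $\mathcal B$ of bounds, each a polynomial in the $|x_i|$, with the following property. For every bound $s$ there is $b\in\mathcal B$ such that each monomial of $b$ divides a monomial in the support of $s$. Consequently, $\mathcal B$ contains an optimal bound for every monomial order.*

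### 5.4 Coefficients

Like Theorem 3.1, Theorem 5.1 does not distinguish bounds with the same leading monomial, and its constant $K$ may be needlessly large. We now refine the comparison to a total order.

A *magnitude polynomial* is a finite sum $\sum_\alpha c_\alpha|x|^\alpha$ with real $c_\alpha\ge0$. A *magnitude bound* is a magnitude polynomial that is a bound. Write $b\prec b'$ if the leading coefficient of $b'-b$ is positive. Write $b_{[m]}$ for $b$ with its monomials strictly below $m$ deleted.

A least magnitude bound need not exist. Under $x^2\le y$, with the lexicographic order $x\gg y$, we have $x\le\varepsilon|y|+1/(4\varepsilon)$ for every $\varepsilon>0$, but $x$ has no constant bound. An unattained infimum of this kind is the only obstruction.

**Theorem 5.4.** *Under the hypotheses of Theorem 5.1, one can compute a magnitude polynomial $b$ with real algebraic coefficients, together with one of the following correct verdicts.*

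1. *The polynomial $b$ is the $\prec$-least magnitude bound.*
2. *There is no least magnitude bound. In this case one also computes $m$, with $b=b_{[m]}$, such that every magnitude bound $b'$ has $b\prec b'_{[m]}$, and for each $\varepsilon>0$ some magnitude bound $b'$ has $b'_{[m]}=b+\varepsilon|x|^m$.*

We claim no complexity bound for this procedure.

## 6 Bounds without Absolute Values

Call $x_i$ *one-sided* if $\phi\models x_i\ge-\kappa$ or $\phi\models x_i\le\kappa$ for some constant $\kappa$, and *two-sided* otherwise. Unsigned program variables, sizes and balances are one-sided.

**Corollary 6.1.** *Let $t^*$ be as in Theorem 5.1, and let $\pi$ be the product of the two-sided variables. One can compute a bound $b\in\mathbb Z[x]$ with*
$$\mathrm{LM}(b)\ll\pi\cdot\mathrm{LM}(t^*).$$
*If every variable is one-sided, $b$ is therefore optimal among all terms. For matrix orders, the time bound of Theorem 5.2 applies.*

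So an ordinary polynomial within a factor $\pi$ of the optimum can always be found. This gap cannot be closed algorithmically, even when $\pi$ is a single variable.

**Theorem 6.2.** *The following problem is undecidable. The assumptions consist of one polynomial equation and the non-negativity of all variables except one, $z$. The objective is linear, the order is lexicographic, and $1+z^2$ is a bound. Decide whether $1+z^2$ has the least leading monomial among ordinary polynomial bounds.*

The number of variables is part of the input. The theorem holds whether competing bounds have real or rational coefficients. Its assumptions have the conjunctive form that generates a cone of polynomials. Thus Theorem 3.1 cannot be extended to all valid polynomial bounds without enlarging the output language or restricting the input.

## 7 Related Work

**Cones and weak theories.** The problem, and the use of monomial orders to rank bounds, come from Cyphert et al. [8], whose method is implemented and effective on practical examples. Kincaid, Koh and Zhu [13] compute the cone of all consequences of a formula in a weak theory of arithmetic. Combined with Theorem 3.1, this gives optimal bounds for that theory, in which a product of non-negative elements need not be non-negative. Zhu and Kincaid [20] use the same theory to synthesize ranking functions without templates. Our guarantee is relative to full real arithmetic.

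**Templates and resource analysis.** Positivstellensatz methods such as [7] search for polynomials and certificates of prescribed degree. Failure at one degree says nothing about higher degrees. Expressing bounds through absolute values is customary in resource analysis [6]. Ben-Amram and Hamilton [5] compute multivariate polynomial bounds, tight up to constant factors, in polynomial space. Their inputs are programs in a restricted loop language, rather than arbitrary polynomial constraints.

**Growth of semialgebraic functions.** Comparing monomials through convex hulls of exponents is the classical Newton polyhedron method [11]. That the growth directions of a semialgebraic set form a polyhedral complex is due to Alessandrini [2]; see also [12]. Theorem 4.3 is a dual form of this idea, with the height estimate we need. Effective Łojasiewicz inequalities [19, 3] use quantifier elimination, as we do, to limit a single exponent. Mondal and Netzer [16] study the polynomials of given growth on a semialgebraic set. To our knowledge, the simultaneous limits on integer exponents in Theorems 4.5 and 4.7, and the resulting solution of OSB, are new. The separation of small and large entries in the proof of Theorem 4.5 is in the spirit of Rackoff [17].

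**Undecidability.** Encoding a Diophantine equation in the exponents of an unknown function, by means of the operators $h_i\partial/\partial h_i$, is a known device for differential equations [9, 1]. Theorem 6.2 expresses it with inequalities, using descriptions of bounded polynomials like those in [16].

## A Proofs for Section 4

### Proof of Lemma 4.2

We show by induction that a term $s$ with support $A$ satisfies $|s|\le K\,T_A$ everywhere, for some $K>0$. The cases of constants, variables and absolute values are immediate.

For sums, minima and maxima, use $T_A+T_B\le2T_{A\cup B}$. For products, use $T_AT_B\le|A|\,T_{A+B}$. For floors, use $|\lfloor s\rfloor|\le|s|+1$ and $T_A\ge1$. ∎

### Proof of Theorem 4.3

**Chambers.** Define
$$\Gamma=\Big\{(a,z)\in\mathbb R^n\times\mathbb R:\ \exists x.\ \phi(x)\wedge\bigwedge_i\hat x_i\le a_i\wedge z\le t(x)\Big\}.$$
By Fact 3.2, $\Gamma$ has a quantifier-free description by polynomials of degree at most $D=d^{O(n)}$. We take $D\ge d$, depending only on $n$ and $d$.

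From the open positive orthant of $\mathbb R^{n+1}$, remove the hyperplanes $\gamma\cdot v=0$ for all non-zero $\gamma\in\{-D,\dots,D\}^{n+1}$. Call the finitely many remaining components *chambers*. For $v=(w,\tau)$, write $\lambda^v=(\lambda^{w_1},\dots,\lambda^{w_n},\lambda^\tau)$.

If $v$ lies in a chamber $\sigma$, distinct monomials of degree at most $D$ have distinct $v$-weights, and their ranking depends only on $\sigma$. For large $\lambda$, a non-zero polynomial of degree at most $D$ has at $\lambda^v$ the sign of the coefficient of its heaviest monomial. Hence the truth of "$\lambda^v\in\Gamma$ for all large $\lambda$" is the same for every $v\in\sigma$. Call $\sigma$ *attained* if this statement is true.

**Claim.** $A$ is sufficient if and only if every $(w,\tau)$ in every attained chamber satisfies
$$\tau\le\max_{\alpha\in A}w\cdot\alpha.\tag{1}$$

Suppose $\phi\models t\le K\,T_A$, and let $(w,\tau)$ lie in an attained chamber. For large $\lambda$ there is a model $x$ of $\phi$ with $\hat x_i\le\lambda^{w_i}$ and $\lambda^\tau\le t(x)$. So $\lambda^\tau\le K\sum_{\alpha\in A}\lambda^{w\cdot\alpha}$, which gives (1).

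Conversely, suppose $A$ is not sufficient. For each $\lambda\ge1$, some model $x(\lambda)$ of $\phi$ satisfies $t>\lambda T_A$. By Fact 3.4 we may choose $x(\lambda)$ semialgebraically. Then
$$\hat x_i(\lambda)\sim c_i\lambda^{w_i},\qquad t(x(\lambda))\sim c\lambda^\tau,$$
with $c_i,c>0$, $w\ge0$ and $\tau\ge1+\max_{\alpha\in A}w\cdot\alpha$.

Consider the points $v'=(w',\tau')$ with
$$w'_i>w_i\text{ for all }i,\qquad\max_{\alpha\in A}w'\cdot\alpha<\tau'<\tau .$$
They form a non-empty open subset of the positive orthant, so one of them lies in a chamber. For large $\lambda$, the model $x(\lambda)$ shows that $\lambda^{v'}\in\Gamma$. That chamber is therefore attained, and $v'$ violates (1). This proves the claim.

**Duality.** The closure of a chamber $\sigma$ is a pointed polyhedral cone. Each extreme ray lies on $n$ independent hyperplanes of our family, which includes the coordinate hyperplanes. By Cramer's rule, the ray contains a non-zero integer vector with entries at most $n!\,D^n$. Put $H=(nD)^n=d^{O(n^2)}$. The closure of $\sigma$ is then generated by a set $G\subseteq\{0,\dots,H\}^{n+1}$.

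By continuity and homogeneity, (1) holds throughout $\sigma$ exactly when
$$\min_{(w,\tau)\in\mathrm{conv}(G)}\ \max_{p\in\mathrm{conv}(A)}(w\cdot p-\tau)\ge0 .$$
The minimax theorem allows us to exchange the minimum and the maximum. The condition then says that some $p\in\mathrm{conv}(A)$ lies in $P_G$. Let $\mathcal P$ consist of the polyhedra $P_G$ of the attained chambers. ∎

### Proof of Lemma 4.4

Let the witness be $\alpha_0,\dots,\alpha_k$, with $k\le n$. Let $J$ be the set of coordinates $j$ such that $\alpha_{ij}\le R$ for all $i$. Consider the following system in the unknowns $\rho_0,\dots,\rho_k$ and $q\in\mathbb R^n$:
$$\rho_i\ge1,\qquad q\ge0,\qquad w\cdot q\ge\tau\sum_i\rho_i\ \ \big((w,\tau)\in G\big),\qquad q_j\le\sum_i\rho_i\alpha_{ij}\ \ (j\in J),$$
where $P=P_G$. It is feasible: scale the weights of the witness until all are at least $1$, and put $q=\sum_i\rho_i\alpha_i$.

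The solution set lies in an orthant, so it has a vertex $(\rho,q)$. The system has at most $2n+1$ unknowns, and its data are integers of absolute value at most $R$. By Cramer's rule, $q_j\le\psi(R)$ for every $j$.

Let $\alpha'_i$ be the modified points. We claim that $\sum_i\rho_i\alpha'_{ij}\ge q_j$ for all $j$. For $j\in J$ this is one of the constraints. For $j\notin J$, some $\alpha'_{ij}$ equals $\psi(R)$, and $\rho_i\ge1$.

Therefore $\sum_i\rho_i\alpha'_i/\sum_i\rho_i$ is coordinatewise at least $q/\sum_i\rho_i$. The latter point lies in $P$, so the former does too. ∎

### Proof of Theorem 4.5

Fix $P\in\mathcal P$ and a witness for $P$ in $A$. Put $R_0=H$ and $R_{j+1}=\psi(R_j)$. The witness has at most $n(n+1)$ entries. So for some $j$ with $0\le j\le n(n+1)$, no entry lies in $(R_j,R_{j+1}]$.

Apply Lemma 4.4 with $R=R_j$. Each replaced entry exceeded $R_{j+1}$ and now equals $R_{j+1}\le U$. Hence each member $\alpha$ becomes a point $\alpha'\le\min(\alpha,U)$. Since $P$ is closed upward, the points $\min(\alpha,U)$ also form a witness. This holds for every $P\in\mathcal P$, so Theorem 4.3 gives the result. ∎

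### Proof of Theorem 4.7

Fix $P=P_G\in\mathcal P$. Among all witnesses for $P$, choose one whose greatest member $m$ is least. Since $A$ contains a witness, $m\ll\max A$. We will find a witness whose entries are at most $E$ and whose members are all $\ll m$. The union of these witnesses over $\mathcal P$, together with $0$, is then the required $A'$ by Theorem 4.3.

Let $\mu_1,\dots,\mu_n$ be the rows of $M$. Let $J_j$ be the set of columns that have a non-zero entry in one of the first $j$ rows. Thus $J_0=\emptyset$ and $J_n=\{1,\dots,n\}$. Let $k$ be the first index at which the members of the chosen witness do not all have the same value of $\mu_k\cdot\alpha$. If there is no such index, all members are equal and we put $k=n$. Write $B_j=(nW)^jH$.

**Claim.** For $0\le j\le k$, all entries of the witness in the coordinates $J_j$ are at most $B_j$.

The case $j=0$ is vacuous. Let $1\le j\le k$ and assume the claim for $j-1$. Form a new list by overwriting, in every member, all coordinates outside $J_{j-1}$ with $H$.

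The new list is a witness with the same weights. To see this, let $p$ and $p'$ be the old and new convex combinations, and let $(w,\tau)\in G$. If $w$ vanishes outside $J_{j-1}$, then $w\cdot p'=w\cdot p\ge\tau$. Otherwise $w\cdot p'\ge H\ge\tau$, because $w$ is a non-negative integer vector.

Let $m'$ be the greatest member of the new list. By the choice of $m$, we have $m\ll m'$. All old and new members agree on the rows $\mu_1,\dots,\mu_{j-1}$, and the entries of $m'$ are at most $B_{j-1}$. So every old member $\alpha$ satisfies
$$\mu_j\cdot\alpha\le\mu_j\cdot m\le\mu_j\cdot m'\le nWB_{j-1}=B_j .$$
As $\mu_j$ is a non-negative integer vector, this bounds every coordinate of $\alpha$ in which $\mu_j$ is non-zero. The coordinates in $J_{j-1}$ are bounded by induction, and the claim follows.

**The remaining coordinates.** If all members are equal, the claim with $j=n$ completes the proof, since $B_n\le E$.

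Otherwise, choose a member $\beta$ with $\mu_k\cdot\beta<\mu_k\cdot m$. In every other member, set the coordinates outside $J_k$ to $0$. In $\beta$, set them to an integer greater than $B_n$ and large enough that no coordinate of the convex combination decreases. This is possible because $\beta$ has positive weight. The result is a witness.

Apply Lemma 4.4 with $R=B_n$. By the claim, it changes only the coordinates of $\beta$ outside $J_k$, and it sets them to $E$. All entries are now at most $E$. The members other than $\beta$ have only decreased, so they remain $\ll m$. The values of $\beta$ on the first $k$ rows are unchanged, so $\beta$ remains strictly below $m$. ∎

## B Proofs for Section 5

### Proof of Theorem 5.1

Since $T_{A_m}>0$, the set of values $K$ described in step 2 is closed upward. It is non-empty exactly when $A_m$ is sufficient. To carry out step 3, test one positive integer that exceeds all real roots of the non-zero polynomials in the description. Cauchy's root bound supplies such an integer. Any returned term is therefore a bound, with leading monomial $m$.

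Let $s$ be any bound. One exists, namely $t$. Its support is sufficient by Lemma 4.2. Theorem 4.7 or Theorem 4.5, according to the choice of $N$, gives a sufficient set $A'\subseteq\{0,\dots,N\}^n$ whose greatest element $m'$ satisfies $m'\ll\mathrm{LM}(s)$. Then $A_{m'}\supseteq A'$ is sufficient, so the loop stops at some $m\ll m'$. This proves termination and optimality.

If $\phi$ implies $C$, then $\mathbf{cred}_C(t)$ is a bound, which gives the last assertion. ∎

### Proof of Theorem 5.2

There are at most $(E+1)^n$ iterations. In each, $T_{A_m}$ can be expanded in time $E^{O(n)}$. The elimination involves $2n$ quantified variables, one free variable, and $O(L)$ polynomials of degree at most $nE+1$. By Fact 3.2, the total time is $(LE)^{O(n)}=L^{O(n)}(dW)^{O(n^4)}$.

For the space bound, note that a sum of positive terms and their maximum differ by at most a factor equal to the number of terms. So $A_m$ is sufficient exactly when
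$$\exists K>0\ \ \forall x\ \ \exists\alpha\in\{0,\dots,E\}^n.\quad \alpha\ll m\ \wedge\ (\phi\Rightarrow t\le K\hat x^\alpha).$$

The number $E$ has polynomially many bits. Represent each $\alpha_i$ by real variables $\beta_{ij}$ for its binary digits, with $\beta_{ij}^2=\beta_{ij}$. The conditions $\alpha_i\le E$ and $\alpha\ll m$ are Boolean combinations of linear constraints on the digits. Also,
$$\hat x^\alpha=\prod_{i,j}\big(1-\beta_{ij}+\beta_{ij}\,\hat x_i^{\,2^j}\big).$$
This product, and the polynomials of $\phi$ and $t$, can be evaluated with polynomially many auxiliary variables and quadratic constraints, using repeated squaring. The auxiliary values are uniquely determined, so we place them in the innermost block.

We obtain a sentence of polynomial length with three quantifier blocks, to which Fact 3.3 applies. Testing every $m$ while remembering the least successful one takes polynomial space. ∎

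### Proof of Theorem 5.3

Test every non-empty $A\subseteq\{0,\dots,U\}^n$ for sufficiency as in Algorithm 1. For each sufficient $A$, put one bound $K\,T_A$ into $\mathcal B$.

If $s$ is a bound, its support capped at $U$ is sufficient, by Lemma 4.2 and Theorem 4.5. The corresponding $b\in\mathcal B$ has the stated divisibility property. Hence $\mathrm{LM}(b)\ll\mathrm{LM}(s)$ in every monomial order. ∎

### Proof of Theorem 5.4

The proof of Theorem 5.1 also applies to objectives that are polynomials in the $x_i$ and $|x_i|$ with real algebraic coefficients. This is because §4 covers them and quantifier elimination remains effective.

We maintain a magnitude polynomial $b$ and a threshold $\theta$ with this invariant:
$$b\text{ is the }\prec\text{-least element of }\{b'_{[\theta]}:b'\text{ is a magnitude bound}\}.$$
Initially $b=0$ and $\theta=\infty$, where $b'_{[\infty]}=0$. Magnitude bounds exist by Theorem 5.1.

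If $b$ is a bound, stop with verdict 1. This is correct because every magnitude bound $b'$ satisfies $b\preceq b'_{[\theta]}\preceq b'$.

Otherwise, compute the optimal leading monomial $m$ for the objective $t-b$. By the invariant, $t-b$ is bounded by a non-zero magnitude polynomial supported strictly below $\theta$. Hence $m$ is strictly below $\theta$.

Let $I$ be the set of $c\ge0$ for which $t-b-c|x|^m$ is bounded by a magnitude polynomial, possibly zero, whose monomials are all strictly below $m$. This set is closed upward. It is non-empty because the output of Algorithm 1 is a magnitude polynomial.

Compute $U$ for the degree $\max(d,\deg b,\sum_i m_i)$. It does not depend on $c$. Let $A$ consist of the elements of $\{0,\dots,U\}^n$ strictly below $m$, and recall that $T_\emptyset=0$. By Lemma 4.2 and Theorem 4.5,
$$c\in I\iff c\ge0\ \wedge\ \exists K\ge0\ \forall x.\ \big(\phi\Rightarrow t-b-c|x|^m\le K\,T_A\big).$$
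Quantifier elimination therefore computes the algebraic number $c^*=\inf I$ and decides whether $c^*\in I$.

Let $b'$ be any magnitude bound. By the invariant and the optimality of $m$, one of the following holds:

* $b\prec b'_{[\theta]}$;
* $b'_{[\theta]}=b$, and $b'-b$ has leading monomial strictly above $m$;
* $b'_{[m]}=b+c|x|^m$ for some $c\in I$.

In the first two cases, $b+c|x|^m\prec b'_{[m]}$ for every $c$. By the definition of $I$, the third case occurs for every $c\in I$.

Now replace $b$ by $b+c^*|x|^m$. If $c^*\in I$, the invariant holds with $\theta=m$, and we repeat. If $c^*\notin I$, the case analysis gives both properties in verdict 2. In that case no magnitude bound $b'$ is least, because $b+\varepsilon|x|^m\prec b'_{[m]}$ for small $\varepsilon>0$.

The thresholds decrease strictly in a well-order, so the procedure terminates. ∎

## C Proofs for Section 6

### Proof of Corollary 6.1

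By Fact 3.2, we can decide which variables are one-sided and compute a suitable integer $\kappa\ge0$ for them. In each summand $K\hat x^\alpha$ of $t^*$, replace the factor $\hat x_i^{\alpha_i}$ by

* $(1+2\kappa+x_i)^{\alpha_i}$, if $\phi\models x_i\ge-\kappa$;
* otherwise $(1+2\kappa-x_i)^{\alpha_i}$, if $\phi\models x_i\le\kappa$;
* $(2+2x_i^2)^{\lceil\alpha_i/2\rceil}$, if $x_i$ is two-sided.

On models of $\phi$, each new factor is at least the positive factor that it replaces. The result $b$ is therefore a bound. Each of its monomials divides $\pi x^\alpha$ for some $\alpha\ll\mathrm{LM}(t^*)$. For matrix orders, computing $\kappa$ and expanding $b$ take time $(LE)^{O(n)}$. ∎

### Proof of Theorem 6.2

It is undecidable whether a non-zero polynomial $Q\in\mathbb Z[\nu_1,\dots,\nu_k]$ has a root in $\mathbb N^k$ [14]. We reduce this problem to a set of conditions on one unknown polynomial, and then reduce those conditions to OSB.

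**A linear functional.** Let $\delta=\deg Q$ and $h=(h_1,\dots,h_k)$. Define a linear map $\ell:\mathbb R[h]\to\mathbb R$ by $\ell(h^\nu)=Q(\nu)$. Equivalently, $\ell(f)$ is the value of $Q(h_1\partial_1,\dots,h_k\partial_k)f$ at $\mathbf 1=(1,\dots,1)$. This operator has order $\delta$. Hence $\ell$ vanishes on the ideal $\mathfrak a$ generated by the products $(h-\mathbf 1)^\gamma$ of degree $\delta+1$.

Let $g_1,\dots,g_r$ be a rational basis of the polynomials of degree at most $\delta$ in $\ker\ell$. Let $g_{r+1},\dots,g_q$ be the listed generators of $\mathfrak a$. Taylor expansion at $\mathbf 1$ gives
$$\ker\ell=\mathrm{span}(g_1,\dots,g_r)+\mathfrak a .$$
Choose a rational point $h^\circ$, with positive coordinates, at which no $g_j$ vanishes. Change signs so that $g_j(h^\circ)>0$ for all $j$.

**Conditions on a polynomial.** Let $v=(y,h,\xi)$ range over the non-negative orthant, where $y=(y_1,\dots,y_k)$ and $\xi=(\xi_0,\dots,\xi_q)$. Let $e_0,\dots,e_q$ be the unit vectors in the $\xi$ coordinates, and put $v^\circ=(\mathbf 1,\mathbf 1,e_0)$. Consider these conditions on a polynomial $c(v)$:

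* **(C1)** $|c|\le\xi_0+\dots+\xi_q$ whenever $y_i\le1$ and $h_i\le1$ for all $i$.
* **(C2)** $|c|\le1$ whenever $\xi=e_0$ and $y_ih_i\le1$ for all $i$.
* **(C3)** For each $1\le j\le r$: $|c|\le1$ whenever $\xi=e_j$ and $y_i\le1$ for all $i$.
* **(C4)** $|c|\le0$ whenever $\xi=(1,g_1(h),\dots,g_q(h))$.
* **(C5)** $c(v^\circ)>0$.

We claim that they can be satisfied if and only if $Q$ has a root in $\mathbb N^k$.

Suppose $Q(\nu)=0$. Then $-h^\nu=\sum_{j=1}^qa_j(h)g_j(h)$ for rational polynomials $a_j$, where $a_1,\dots,a_r$ are constants. For a small rational $\varepsilon>0$, all five conditions hold for
$$c=\varepsilon\,y^\nu\Big(\xi_0h^\nu+\sum_{j=1}^q\xi_ja_j(h)\Big).$$

Conversely, suppose a real polynomial $c$ satisfies the conditions.

1. Fix $y,h\in[0,1]^k$ and $\xi\ge0$. By (C1), the absolute value of the polynomial $\lambda\mapsto c(y,h,\lambda\xi)$ is at most a constant times $\lambda$ for all $\lambda\ge0$. So this polynomial is a scalar multiple of $\lambda$. The components of $c$ whose degree in $\xi$ is not $1$ thus vanish on an open set. Hence $c=\sum_{j=0}^q\xi_jc_j(y,h)$.

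2. Let $1\le j\le r$. By (C3), for each $y\in[0,1]^k$ the polynomial $c_j(y,\cdot)$ is bounded on the orthant, and is therefore constant. Hence $c_j$ does not involve $h$.

3. Write $c_0=\sum f_{\beta\gamma}y^\beta h^\gamma$. Fix $a\in[0,1]^k$ and substitute $y_i=a_i\eta_i$ and $h_i=1/\eta_i$. By (C2), the Laurent polynomial $\sum f_{\beta\gamma}a^\beta\eta^{\beta-\gamma}$ is bounded for $\eta\in\mathbb R_{>0}^k$, and is therefore constant in $\eta$. Since $a$ is arbitrary, $f_{\beta\gamma}=0$ whenever $\beta\ne\gamma$. Hence $c_0=\sum_\nu f_{\nu\nu}y^\nu h^\nu$.

4. By (C4), $c_0+\sum_{j\ge1}c_jg_j$ vanishes for $y\ge0$ and $h$ near $h^\circ$, so it vanishes identically. Apply $\ell$ in the variables $h$. The summands with $1\le j\le r$ vanish by step 2. Those with $j>r$ vanish because $\ell(\mathfrak a)=0$. This leaves $\sum_\nu f_{\nu\nu}Q(\nu)y^\nu=0$.

By (C5), some $f_{\nu\nu}$ is non-zero, and then $Q(\nu)=0$. This proves the claim.

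**The OSB instance.** Each condition in (C1)–(C4) has the form "$|c|\le f$ whenever $Y$". Here $f$ is a polynomial that is non-negative on the orthant, and $Y$ is a conjunction of equations and non-strict inequalities.

Introduce variables $u,u'\ge0$ and an unrestricted variable $z$, and let $t=u-u'$. Let $\phi$ state that $u,u',v\ge0$ and that at least one of the following holds:

* $Y\wedge u=0\wedge u'^2=z^2f^2$, for one of the pairs $(Y,f)$;
* $v=v^\circ\wedge u'=0\wedge u^2=z$.

In the first case $t=-|z|f$, and in the second $t=\sqrt z$. So $1+z^2$ is a bound.

To put $\phi$ in the stated form, turn each inequality of each $Y$ into an equation with a fresh non-negative slack variable. Replace each conjunction of equations by a sum of squares, and the disjunction by a product. The projection of the set of models to the original variables is unchanged.

Use a lexicographic order with $u$, $u'$ and the slack variables above $z$, and with $z$ above the variables $v$. A polynomial has leading monomial strictly below $z^2$ exactly when it has the form $z\,c(v)+c'(v)$. Such a polynomial is a bound exactly when both of the following hold:

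* $z\,c(v)+c'(v)\ge-|z|f(v)$ for all $z\in\mathbb R$, all pairs $(Y,f)$, and all $v\ge0$ satisfying $Y$;
* $z\,c(v^\circ)+c'(v^\circ)\ge\sqrt z$ for all $z\ge0$.

Letting $z\to\pm\infty$ in the first requirement gives (C1)–(C4). Letting $z\to\infty$ in the second gives (C5). Conversely, if $c$ satisfies (C1)–(C5), then the constant $c'=1/(4c(v^\circ))$ meets both requirements, the second by the AM–GM inequality.

Thus $1+z^2$ is optimal among ordinary polynomial bounds if and only if $Q$ has no root in $\mathbb N^k$. When a root exists, the better bound constructed above has rational coefficients, so the conclusion holds over both $\mathbb Q$ and $\mathbb R$. ∎
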